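# Sensitivity Formulas of Every Order at Almost Every Parameter for Smooth Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a mathematical program with complementarity constraints (MPCC) with $C^\infty$ data and $k$ parameters. Let $v$ be a continuous function whose values are attained by a locally bounded family of stationary points and multipliers. Under inf-compactness and a parametric error bound, the optimal value function is of this kind. Outside a parameter set of Hausdorff dimension at most $k-1$, we show that $v$ has Taylor expansions of all orders, and that they are given by the classical perturbation formulas of one equality constrained program. Any stationary point with value $v(p)$ and any of its multipliers may be used. No branch enters the formulas, and neither linear independence nor a second order condition is assumed.

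For $C^r$ data, under inf-compactness and linear independence, the Hessian formula for the optimal value holds almost everywhere near the reference parameter if $r\ge\max\{2,\nu+1\}$. Here $\nu$ is the number of variables less the number of equations and complementarity pairs. This bound is sharp for every $\nu\ge2$.

## 1 Introduction

This note concerns derivatives, with respect to $p\in\mathbb R^k$, of the value of the problem

$$\begin{array}{ll}\underset{z\in\mathbb R^n}{\text{Minimize}}& f(z,p)\\ \text{subject to}& g(z,p)\le0,\quad h(z,p)=0\\ & G(z,p)\ge0,\quad H(z,p)\ge0,\quad G(z,p)^TH(z,p)=0.\end{array}\qquad (P(p))$$

The data $f,g,h,G,H$ are defined on $\mathbb R^n\times\mathbb R^k$ and take values in $\mathbb R,\mathbb R^{m_1},\mathbb R^{m_2},\mathbb R^m,\mathbb R^m$. We write $X(p)$, $V(p)$ and $S(p)$ for the feasible set, the optimal value and the set of optimal solutions. The feasible set is a union of *branches*, each obtained by deciding for every $i$ which of $G_i,H_i$ is to vanish.

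Hu and Ralph [9, Theorem 6] assume linear independence of the active gradients (MPCC-LICQ) and a strong second order sufficient condition (MPCC-SSOSC). They prove that the local optimal value function is piecewise smooth, and that at the reference parameter it is strictly differentiable, with gradient equal to the $p$-gradient of the MPCC Lagrangian. First order sensitivity therefore does not depend on the branch. Their second order directional derivative [9, Theorem 15], by contrast, is a minimum over possibly exponentially many branches.

We show that for $C^\infty$ data the independence of the branch extends to all orders, at all parameters outside a set of Hausdorff dimension at most $k-1$, and that it needs neither of the two assumptions. Let $L(w,p)$ be the Lagrangian of the program in which the active constraints are imposed as equations, where $w$ collects $z$ and the multipliers. Let $v$ be a continuous function whose values are attained by a locally bounded family of stationary $w$. Theorem 5 says that, outside the exceptional set, the equation $L_w=0$ can be solved to infinite order through *every* stationary $w$ with value $v(p)$. Moreover, *every* solution to order $j$ yields the derivatives of $v$ to order $j+1$. In particular

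$$\nabla v=L_p,\qquad \operatorname{range}L_{wp}\subset\operatorname{range}L_{ww},\qquad \nabla^2v=L_{pp}-L_{pw}L_{ww}^{\dagger}L_{wp},\tag{1}$$

where subscripts denote partial derivatives and $\dagger$ is the pseudoinverse. The matrix $L_{ww}$ may be singular, and solutions and multipliers nonunique, at every parameter.

Section 3 gives, for the same functions $v$, a necessary and sufficient condition for strict differentiability at an arbitrary parameter. For $C^\infty$ data it contains the gradient formula of [9, Theorem 6]. We also show there that $V$ is such a function under inf-compactness and an error bound. Section 4 determines how much smoothness the Hessian formula needs under inf-compactness and MPCC-LICQ. It also shows that the exceptional set cannot be removed. At exceptional parameters we make no second order claim, and the directional results of [9] are not superseded there.

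Lucet and Ye [11] estimate generalized gradients of $V$. Guo, Lin, Ye and Zhang [8] prove directional differentiability under restricted inf-compactness, a relaxed constant rank condition and the no nonzero abnormal multiplier constraint qualification (NNAMCQ). Bai and Ye [1] bound the Dini derivatives under directional regularity conditions. These results concern first derivatives at a given parameter. The work on derivatives of MPCC solutions in [17, 15] uses second order conditions.

Among results for almost every parameter, Jiang, He, Hong and Zhang [10] obtain nondegeneracy for nonlinear programs by perturbing the data at random. Our data are fixed. Milgrom and Segal [12] prove first order envelope theorems in integral form. Bolte, Pauwels and Traoré [4] show that, in definable optimization, the first order multiplier formula gives a conservative field. To our knowledge, the second and higher order formulas below are new at this level of degeneracy, even for nonlinear programs.

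Two techniques are borrowed. Proposition 3 rests on Morse's decomposition lemma [14], in a form with parameters that goes back to Moreira [13]. Proposition 4 uses Yomdin's method of semialgebraic approximation [20, 22]. Yomdin also studied higher order differentiability of maxima of smooth families [21, 22], and we claim no novelty for the mere existence almost everywhere of expansions of such maxima.

## 2 Derivatives of all orders of stationary value functions

Put $c=(g,h,-G,-H)$. For $z\in X(p)$ let $I(z,p)=\{i:c_i(z,p)=0\}$. For any index set $I$ define

$$L^I(w,p)=f(z,p)+\sum_{i\in I}\lambda_ic_i(z,p),\qquad w=(z,\lambda_I).$$

**Definition 1** *Let $z\in X(p)$ and $I=I(z,p)$. We call $w=(z,\lambda_I)$ a stationary pair of $(P(p))$ if $L^I_w(w,p)=0$. Its value is $f(z,p)=L^I(w,p)$, and its Lagrangian is $L=L^I$.*

No signs are imposed on the multipliers. Every weakly stationary point in the sense of [17], and hence every C-, M- or strongly stationary point, gives a stationary pair.

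**Definition 2** *A continuous function $v$ on an open set $U\subset\mathbb R^k$ is a stationary value function if one can choose, for each $p\in U$, a stationary pair $w(p)$ of $(P(p))$ with value $v(p)$, in such a way that the chosen pairs are bounded on compact subsets of $U$.*

The choice $w(p)$ need not be continuous or measurable, and need not consist of minimizers.

We say that $v$ has *Taylor expansions of all orders* at $p$ if for each $j$ there is a polynomial $T_p^j$ of degree at most $j$ with
$$v(p')=T^j_p(p')+O(|p'-p|^{j+1}).$$
Derivatives of $v$ at $p$ then mean those of these polynomials. A map $b:E\to\mathbb R^M$, where $E\subset\mathbb R^k$ is arbitrary, has *derivative $B$ relative to $E$* if for each $p\in E$
$$b(p')=b(p)+B(p)(p'-p)+o(|p'-p|)\quad\text{as }p'\to p\text{ in }E.$$
Hausdorff measure and dimension are denoted by $\mathcal H^\beta$ and $\dim$.

The next two propositions are proved in the Appendix. The first is a Sard theorem for an equation whose right-hand side has only one derivative.

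**Proposition 3** *Let $s,\kappa\ge1$ be integers, let $F:\mathbb R^N\times\mathbb R^k\to\mathbb R^M$ be $C^s$, and let $b:E\to\mathbb R^M$ have derivative $B$ relative to $E$. Let $Z$ be the set of $p\in E$ for which some $w$ satisfies*

$$F(w,p)=b(p),\qquad \dim\ker F_w(w,p)\le\kappa,\qquad \operatorname{range}\big(F_p(w,p)-B(p)\big)\not\subset\operatorname{range}F_w(w,p).$$

*Then $\mathcal H^{k-1+\kappa/s}(Z)=0$. In particular, $Z$ is Lebesgue null if $\kappa\le s$, and $\dim Z\le k-1$ if $F$ is $C^\infty$.*

**Proposition 4** *If the data are $C^\infty$, a stationary value function has Taylor expansions of all orders outside a set of dimension at most $k-1$.*

We can now state the main result.

**Theorem 5** *Let the data be $C^\infty$ and let $v$ be a stationary value function on $U$. There is a set $Z\subset U$ with $\dim Z\le k-1$ such that the following holds for every $p\in U\setminus Z$ and every stationary pair $\bar w$ of $(P(p))$ with value $v(p)$ and Lagrangian $L$.*

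1) *$v$ has Taylor expansions of all orders at $p$.*

2) *There is a $C^\infty$ map $\omega$, defined near $p$, with $\omega(p)=\bar w$ and $L_w(\omega(p'),p')=O(|p'-p|^j)$ for all $j$.*

3) *If $j\ge0$ and $\omega$ is any $C^\infty$ map with $\omega(p)=\bar w$ and $L_w(\omega(p'),p')=O(|p'-p|^{j+1})$, then*
$$v(p')=L(\omega(p'),p')+O(|p'-p|^{j+2}).$$

*In particular, (1) holds with the derivatives of $L$ evaluated at $(\bar w,p)$.*

**Proof** We build $Z$ as a countable union of sets of dimension at most $k-1$. The first is the exceptional set of Proposition 4, which gives Part 1). Let $E$ be its complement in $U$. There are finitely many index sets, so we may fix $I$ and write $L=L^I$.

*Part 2).* Let $F$ be a $C^\infty$ map from a manifold $\mathcal M$ to a Euclidean space. We claim that there are countably many submanifolds $\mathcal M_l$ such that each zero of $F$ lies on some $\mathcal M_l$ and is a flat point of $F|_{\mathcal M_l}$. Flat means that all derivatives vanish there.

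We use induction on $\dim\mathcal M$, the case of dimension zero being trivial. The manifold $\mathcal M$ itself serves for the flat zeros. At any other zero, in a chart from a fixed countable atlas, some function $\partial^\beta F_i$ vanishes and has nonzero gradient. These zeros therefore lie on the countably many hypersurfaces $\{\partial^\beta F_i=0,\ \nabla\partial^\beta F_i\ne0\}$. The induction hypothesis applies to each of them, which proves the claim.

Apply the claim to $F=L_w$ on $(w,p)$-space. By the Sard–Federer theorem [6, 3.4.3], the image of the points where a $C^\infty$ map has rank at most $k-1$ has dimension at most $k-1$. Add these images to $Z$ for all the projections $\mathcal M_l\to\mathbb R^k$, $(w,p)\mapsto p$.

For $p\notin Z$, take $\mathcal M_l$ along which $L_w$ is flat at $(\bar w,p)$. The projection is a submersion at this point, so it has a local $C^\infty$ section $p'\mapsto(\omega(p'),p')$ through it. This $\omega$ satisfies 2).

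*Part 3).* Fix $e\in\mathbb Q^k$, and let $[t^i]$ denote the coefficient of $t^i$ in an expansion at $t=0$. For $p\in E$ put $a_i(p)=[t^i]\,v(p+te)$.

First we differentiate $a_i$. Let $E_l$ be the set of $p\in E$ such that
$$|v(p')-T_p^{i+1}(p')|\le l|p'-p|^{i+2}\quad\text{whenever }|p'-p|\le1/l.$$
The sets $E_l$ cover $E$. Let $p,p'\in E_l$ and $\delta=|p'-p|\le1/(2l)$. Then $T^{i+1}_p-T^{i+1}_{p'}$ is $O(\delta^{i+2})$ on the ball of radius $\delta$ about $p'$. By rescaling and equivalence of norms on polynomials of bounded degree, its derivatives of order $i$ at $p'$ are $O(\delta^2)$. Hence $a_i$ has the derivative $B_i(p)=D\partial_e^iT_p^{i+1}(p)/i!$ relative to $E_l$, and

$$B_i(p)e=(i+1)a_{i+1}(p).\tag{2}$$

Next, for $W=(w_0,\dots,w_i)$, put $w(t)=w_0+tw_1+\dots+t^iw_i$ and
$$\Lambda_i(W,p)=[t^i]\,L(w(t),p+te).$$
This is a $C^\infty$ function, and

$$\nabla_{w_q}\Lambda_i=[t^{i-q}]\,L_w(w(t),p+te),\qquad e^T\nabla_p\Lambda_i=[t^i]\,e^TL_p(w(t),p+te).\tag{3}$$

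So solutions of $L_w=0$ to order $i$ are exactly the critical points of $\Lambda_i(\cdot,p)$.

Apply Proposition 3 with $F=\Lambda_i$, with $b=a_i$ on $E_l$, and with $\kappa$ the number of components of $W$. Add the exceptional sets, for all $e,i,l$, to $Z$. In view of (2), for $p\notin Z$,

$$\Lambda_i(W,p)=a_i(p),\quad\nabla_W\Lambda_i(W,p)=0\quad\Longrightarrow\quad e^T\nabla_p\Lambda_i(W,p)=(i+1)a_{i+1}(p).\tag{4}$$

Now let $\omega$ be as in 3), and put $\chi(t)=L(\omega(p+te),p+te)$. We prove by induction that $[t^i]\chi=a_i(p)$ for $i\le j+1$. The case $i=0$ says that $\bar w$ has value $v(p)$.

Suppose the equality holds for some $i\le j$. Let $W$ consist of the Taylor coefficients of $\omega(p+te)$ up to order $i$. Then $\Lambda_i(W,p)=a_i(p)$, and $\nabla_W\Lambda_i(W,p)=0$ by (3). The chain rule gives
$$\chi'(t)=e^TL_p(\omega(p+te),p+te)+O(t^{j+1}).$$
By (3) and (4),
$$(i+1)[t^{i+1}]\chi=e^T\nabla_p\Lambda_i(W,p)=(i+1)a_{i+1}(p).$$
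This completes the induction. The Taylor polynomials of degree $j+1$ of $v$ and of $L(\omega(\cdot),\cdot)$ agree in all rational directions from $p$, so they are equal.

*Formula (1).* Take $\omega$ from 2) and put $D=D\omega(p)$. Then $L_{ww}D+L_{wp}=0$, which gives the range inclusion. By 3), $\nabla v(p)=L_p$ and $\nabla^2v(p)=L_{pp}+L_{pw}D$. Finally,
$$L_{pw}L_{ww}^\dagger L_{wp}=D^TL_{ww}D=-L_{pw}D.\qquad■$$

**Remark 6** At a nonexceptional parameter, $\nabla^2v$ is found by solving the linear system $L_{ww}D=-L_{wp}$. The system is consistent, and the answer is independent of the solution $D$, the stationary point and the multiplier. The number of indices with $G_i=H_i=0$ plays no role.

**Remark 7** The order in Part 3) is exact. Without constraints, take $f(z,p)=(z-p)^{j+2}$ and $v=0$. At any $p$ the constant map $\omega\equiv p$ satisfies the hypothesis, and the error is $|p'-p|^{j+2}$.

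## 3 Strict differentiability and optimal value functions

The next result has no exceptional parameters. Given a stationary value function, let $y(p)=L_p(w(p),p)$, where $w(p)$ is the chosen pair and $L$ is its Lagrangian. The function $y$ is locally bounded.

**Theorem 8** *Let the data be $C^\infty$, let $v$ be a stationary value function on $U$, and let $Z$ be as in Theorem 5. Then*

1) *$v$ is locally Lipschitz on $U$;*

2) *for every absolutely continuous $\gamma:[0,1]\to U$,*
$$v(\gamma(1))-v(\gamma(0))=\int_0^1y(\gamma(t))^T\gamma'(t)\,dt;$$

3) *$v$ is strictly differentiable at $\bar p\in U$ with gradient $a$ if and only if $y(p)\to a$ as $p\to\bar p$ in $U\setminus Z$.*

**Proof** Let $\gamma$ be a curve in $U$ such that $\gamma$ and $v\circ\gamma$ are differentiable almost everywhere. For each $I$, apply Proposition 3 with scalar parameter $t$, unknown $(w,p)$, and
$$F=(p,L^I(w,p)),\qquad b=(\gamma,v\circ\gamma).$$
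Here $F$ does not depend on $t$. At a stationary pair the range of its Jacobian is $\{(d,L_p^Td):d\in\mathbb R^k\}$. Therefore

$$(v\circ\gamma)'(t)=y(\gamma(t))^T\gamma'(t)\quad\text{for almost every }t.\tag{5}$$

Continuity of $\gamma$ was not used.

For 1), let $|y|\le C$ on a closed ball in $U$. Let $p_0$ and $p_0+Te$ lie in the ball, with $|e|=1$ and $T>0$. Suppose that for some $C'>C$ the continuous function $\psi(t)=v(p_0+te)-C't$ satisfies $\psi(T)>\psi(0)$.

For $\psi(0)<\sigma<\psi(T)$, let $\tau(\sigma)$ be the least $t\in[0,T]$ with $\psi(t)=\sigma$. The function $\tau$ is increasing, so $0\le\tau'<\infty$ almost everywhere. For $\gamma(\sigma)=p_0+\tau(\sigma)e$ we have $v(\gamma(\sigma))=\sigma+C'\tau(\sigma)$. Then (5) gives $1+C'\tau'\le C\tau'$ almost everywhere, which is impossible. So $v$ is $C$-Lipschitz on the ball.

Part 2) follows from 1) and (5).

For 3), we have $\nabla v=y$ off the null set $Z$. By [5, Theorem 2.5.1], the Clarke gradient $\partial v(\bar p)$ is the convex hull of the cluster points of $y(p)$ as $p\to\bar p$ in $U\setminus Z$. By [5, Proposition 2.2.4], strict differentiability with gradient $a$ is equivalent to $\partial v(\bar p)=\{a\}$. ■

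Part 1) is related to the Lipschitz property of continuous selections from compactly indexed countable families in [2]. Here there may be uncountably many stationary values at each parameter.

We turn to the optimal value function, and use the following two conditions.

**Inf-compactness at $\bar p$:** There are a number $\hat f>V(\bar p)$ and a compact set that contains $\{z\in X(p):f(z,p)\le\hat f\}$ for all $p$ near $\bar p$.

**Error bound at $(\bar z,\bar p)$:** There is $\mu>0$ such that, for all $(z,p)$ near $(\bar z,\bar p)$,
$$\operatorname{dist}(z,X(p))\le\mu\,\rho(z,p),\qquad \rho=\|g_+\|_1+\|h\|_1+\|\min(G,H)\|_1.$$

The error bound is also called Robinson stability. It follows from NNAMCQ [7, Corollary 3.7], and in particular from MPCC-LICQ, which says that the vectors $\nabla_zc_i(\bar z,\bar p)$, $i\in I(\bar z,\bar p)$, are linearly independent.

**Corollary 9** *Let the data be $C^\infty$. Assume inf-compactness at $\bar p$ and the error bound at $(\bar z,\bar p)$ for each $\bar z\in S(\bar p)$. Then, on a neighborhood of $\bar p$, $V$ is a stationary value function and every optimal solution belongs to a stationary pair. Hence Theorems 5 and 8 apply to $V$.*

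**Proof** The set $S(\bar p)$ is nonempty and compact. The error bound gives $\operatorname{dist}(\bar z,X(p))\to0$ as $p\to\bar p$, so $V$ is upper semicontinuous at $\bar p$. By inf-compactness, the sets $S(p)$ are nonempty and uniformly bounded for $p$ near $\bar p$, and their cluster points as $p\to\bar p$ lie in $S(\bar p)$.

Thus the error bound holds, with a common $\mu$, at every $(z,p)$ with $p$ near $\bar p$ and $z\in S(p)$. At each such $p$, the error bound gives upper semicontinuity of $V$, and compactness gives lower semicontinuity.

Let $\ell$ be a Lipschitz constant of $f$ on a large ball. Take $z\in S(p)$ and put $I=I(z,p)$. For $z'$ near $z$, comparison with a nearest feasible point gives
$$V(p)\le f(z',p)+\ell\mu\,\rho(z',p)\le f(z',p)+\ell\mu\sum_{i\in I}|c_i(z',p)|,$$
with equality at $z'=z$. The first order condition for this local minimum supplies multipliers with $|\lambda_i|\le\ell\mu$. ■

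**Remark 10** The local value function of [9] is obtained by adding the constraint $|z-\bar z|^2\le\varepsilon^2$ at a strict local minimizer $\bar z$. Under MPCC-LICQ and for small $\varepsilon$, Corollary 9 applies. The optimal pairs, with multipliers extended by zeros, converge to the unique pair at $\bar p$, so $y$ is continuous there. For $C^\infty$ data, Theorem 8 then gives the Lipschitz property and the strict differentiability in [9, Theorem 6 and Corollary 11].

## 4 Second order sensitivity for finitely differentiable data, and two examples

Under MPCC-LICQ we can say exactly how many derivatives the Hessian formula requires. Put
$$\nu=n-m_2-m.$$
For $J\subset\{1,\dots,m\}$, let $V_J(p)$ be the optimal value on the branch where $G_i=0$ for $i\in J$ and $H_i=0$ for $i\notin J$.

**Theorem 11** *Let the data be $C^r$ with $r\ge2$. Assume inf-compactness at $\bar p$ and MPCC-LICQ at each point of $S(\bar p)$. Then for almost every $p$ near $\bar p$, $V$ has a second order expansion at $p$ with remainder $o(|p'-p|^2)$, and each $z\in S(p)$ belongs to a unique stationary pair. Whenever this pair satisfies $\dim\ker L_{ww}\le r-1$,*

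1) *formula (1) holds for $v=V$; and*

2) *for every branch $J$ containing $z$, $V_J$ has the same second order expansion at $p$ as $V$.*

*If $r\ge\nu+1$, the condition on the kernel holds at every $z\in S(p)$.*

**Proof** First we show that $V$ is semiconcave. Let $\bar z\in S(\bar p)$ and $\bar I=I(\bar z,\bar p)$. MPCC-LICQ and the implicit function theorem give a $C^2$ map $\zeta(z,p,p')$, defined near $(\bar z,\bar p,\bar p)$, such that
$$c_{\bar I}(\zeta(z,p,p'),p')=c_{\bar I}(z,p),\qquad \zeta(z,p,p)=z.$$
Constraints outside $\bar I$ remain strictly inactive nearby. Hence $z\in X(p)$ implies $\zeta(z,p,p')\in X(p')$.

In particular $V$ is upper semicontinuous at $\bar p$. As in Corollary 9, there is an open ball $U$ about $\bar p$ such that finitely many of these neighborhoods contain all the nonempty sets $S(p)$, $p\in U$. For $p\in U$ and $z\in S(p)$, the function
$$\psi_{z,p}(p')=f(\zeta(z,p,p'),p')$$
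majorizes $V$ on $U$ and equals $V$ at $p$. These functions have uniformly bounded Hessians. So $V-C|\cdot|^2$ is concave on $U$ for some $C$.

MPCC-LICQ persists at $z\in S(p)$ if the neighborhoods are small. With $I=I(z,p)$, the point $z$ is a local minimizer of $f(\cdot,p)$ subject to $c_I=0$, so it has a unique multiplier $\lambda_I$. Since $\psi_{z,p}(p')=L((\zeta,\lambda_I),p')$, we get

$$\nabla V(p)=\nabla\psi_{z,p}(p)=L_p\quad\text{wherever }V\text{ is differentiable.}\tag{6}$$

Second, we use Alexandrov's theorem [16, Theorems 13.2 and 13.51]. There is a set $E$ of full measure in $U$ on which $V$ has a second order expansion, with Hessian $A(p)$, and on which $\nabla V$ has derivative $A$ relative to $E$. For each $I$, apply Proposition 3 with
$$F=(L^I_w,L^I_p),\qquad b=(0,\nabla V),\qquad s=\kappa=r-1.$$
By (6), every optimal pair at $p\in E$ solves $F=b$. Also $\ker F_w\subset\ker L_{ww}$. So, for almost every $p$, each optimal pair with $\dim\ker L_{ww}\le r-1$ admits a matrix $D$ with

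$$L_{ww}D+L_{wp}=0,\qquad L_{pw}D+L_{pp}=A(p).\tag{7}$$

This gives 1), as at the end of the proof of Theorem 5.

Third, let $D_z$ be the $z$-block of $D$. The first equation of (7) includes $(c_I)_zD_z+(c_I)_p=0$. The implicit function theorem therefore gives a $C^2$ map $z(\cdot)$ with $z(p)=z$, derivative $D_z$ at $p$, and $c_I(z(p'),p')=0$. The point $z(p')$ lies on every branch $J$ that contains $z$, so
$$V(p')\le V_J(p')\le f(z(p'),p')=L((z(p'),\lambda_I),p').$$
At $p$ the right side has value $V(p)$, gradient $L_p$, and Hessian
$$D_z^TL_{zz}D_z+D_z^TL_{zp}+L_{pz}D_z+L_{pp}.$$
The first equation of (7) reduces this to $L_{pw}D+L_{pp}=A(p)$. This proves 2).

Finally, by MPCC-LICQ, a vector in $\ker L_{ww}$ is determined by its $z$-component, which lies in $\ker(c_I)_z$. Since $|I|\ge m_2+m$, we have $\dim\ker L_{ww}\le\nu$. ■

Thus, when $r\ge\max\{2,\nu+1\}$, the minimum over branches in [9, Theorem 15] is at almost every parameter a minimum of equal terms, and MPCC-SSOSC is not needed.

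The bound $r\ge\nu+1$ cannot be lowered. The following construction adapts Whitney's counterexample to Sard's theorem [19].

**Example 12** Let $\nu\ge2$ and $0<\alpha<1$. We construct a problem with locally $C^{\nu,\alpha}$ data, satisfying inf-compactness and MPCC-LICQ, for which the Hessian formula fails at every optimal solution on an open set of parameters.

Put $\sigma=\nu-1+\alpha$, so that $1<\sigma<\nu$, and put $a=2^{-\nu/\sigma}<1/2$. Fix a bijection $\iota:\{0,1\}^\nu\to\{0,\dots,2^\nu-1\}$. For sequences $\xi_i\in\{0,1\}^\nu$ define
$$x=(1-a)\sum_{i\ge0}a^i\xi_i,\qquad \psi(x)=\sum_{i\ge0}\iota(\xi_i)2^{-\nu(i+1)}.$$
The points $x$ form a compact set $K\subset[0,1]^\nu$. If two sequences first differ at index $i$, then $|x-x'|\ge(1-2a)a^i$ and $|\psi(x)-\psi(x')|\le a^{\sigma i}$. Hence $\psi$ is well defined, maps $K$ onto $[0,1]$, and satisfies
$$|\psi(x)-\psi(x')|\le C|x-x'|^\sigma.$$

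Let $\Gamma\subset\mathbb R^\nu\times\mathbb R$ be the graph of $\psi$. To $(x_0,t_0)\in\Gamma$ attach the polynomial $(t-t_0)^2$ in the variables $(x,t)$. Consider the difference of the polynomials attached to $(x_0,t_0)$ and $(x_1,t_1)$. At $(x_0,t_0)$, its value is $O(|x_0-x_1|^{2\sigma})$, its $t$-derivative is $O(|x_0-x_1|^\sigma)$, and all its other derivatives vanish. Since $2\sigma\ge\sigma+1=\nu+\alpha$, these polynomials form a Whitney field of class $C^{\nu,\alpha}$.

By [18, Chapter VI, Theorem 4], the field has a $C^{\nu,\alpha}$ extension. Off $\Gamma$, the extension constructed there is a combination of the given polynomials with nonnegative weights, so it is nonnegative. Add to it the fourth power of a $C^\infty$ function whose zero set is $\Gamma$. The sum $\phi$ is nonnegative, vanishes exactly on $\Gamma$, and has second order Taylor polynomial $(t-t_0)^2$ at each $(x_0,t_0)\in\Gamma$.

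With $z=(x,x',x'')\in\mathbb R^\nu\times\mathbb R^{m_2}\times\mathbb R^m$, consider
$$\text{Minimize }\phi(x,p_1)\quad\text{subject to}\quad -1\le x_i\le2,\quad h=x'=0,$$
and the complementarity constraints given by $G=x''$ and $H\equiv(1,\dots,1)$. The feasible set is compact and satisfies MPCC-LICQ everywhere. For $0<p_1<1$ we have $V(p)=0$. At every optimal solution the multipliers vanish, $L_{wp}=0$ and $L_{p_1p_1}=2$. Formula (1) would give $\partial^2V/\partial p_1^2=2$.

The last example shows that the exceptional set in Theorem 5 can be dense and of dimension $k-1$. It also shows that the piecewise smoothness in [9, Theorem 6] has no counterpart when only inf-compactness and MPCC-LICQ are assumed.

**Example 13** Let $\chi$ be a $1$-periodic $C^\infty$ function with $|\chi|\le1$, equal to $1$ on $[0,\frac14]$ and to $-1$ on $[\frac12,\frac34]$. Let $(q_i)_{i\ge1}$ enumerate the rationals in $(0,1)$. Consider
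$$\text{Minimize }\sum_{i\ge1}2^{-i^2}\chi(4^{i-1}z)(p_1-q_i)\quad\text{subject to}\quad0\le z\le1.$$
Complementarity constraints may be appended as in Example 12. The objective is $C^\infty$ and MPCC-LICQ holds everywhere.

The points $z=\sum_ia_i4^{-i}$ with $a_i\in\{0,2\}$ realize every sequence of signs $\chi(4^{i-1}z)=\pm1$. Hence
$$V(p)=-\sum_{i\ge1}2^{-i^2}|p_1-q_i|.$$
This function is nondifferentiable on each hyperplane $p_1=q_i$. It is therefore piecewise smooth on no nonempty open subset of $\{0<p_1<1\}$.

## Appendix

We first prove the form of Morse's lemma that we need; compare [13, 14]. A *chart* in an open set $\Omega\subset\mathbb R^N\times\mathbb R^K$ is a $C^1$ map $(x,q)\mapsto(\varphi(x,q),q)$ from an open subset of $\mathbb R^d\times\mathbb R^K$ into $\Omega$, where $0\le d\le N$ and $d$ of the components of $\varphi$ are $x_1,\dots,x_d$. In particular $\varphi_x$ is injective.

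**Lemma 14** *Let $s\ge0$ be an integer and $A\subset\Omega$. Then $A$ is a countable union of sets $A'$, each contained in the image of a chart $\varphi$ with the following property. If $u\in C^s(\Omega)$ vanishes on $A$ and $(\varphi(x_0,q_0),q_0)\in A'$, then*
$$u(\varphi(x,q_0),q_0)=o(|x-x_0|^s)\quad\text{as }x\to x_0.$$

**Proof** We use induction on $N+s$. If $N=0$ or $s=0$, the identity chart will do. Otherwise, write points as $(w,q)$. Let $A_0$ be the set of points of $A$ at which $u_w=0$ for every $u\in C^s(\Omega)$ that vanishes on $A$.

Apply the case $(N,s-1)$ to $A_0$. For each such $u$, the components of $u_w$ are $C^{s-1}$ and vanish on $A_0$. Hence $u_w(\varphi(x,q_0),q_0)=o(|x-x_0|^{s-1})$. Integrating along the segment from $x_0$ to $x$ gives the required estimate on the pieces of $A_0$.

Near a point of $A\setminus A_0$, the implicit function theorem places $A$ in a $C^s$ graph that expresses one coordinate of $w$ in terms of the other coordinates and $q$. Countably many such graphs cover $A\setminus A_0$. On each, apply the case $(N-1,s)$ to the part of $A$ in the graph, and compose the resulting charts with the graph map. The restriction of $u$ to the graph is $C^s$, so the estimate follows. ■

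**Proof of Proposition 3**

Use the parameter $q=(p,\beta)\in\mathbb R^k\times\mathbb R^M$, and put
$$u(w,q)=F(w,p)-\beta,\qquad q(p)=(p,b(p)).$$
Let $A$ consist of the points $(w,q(p))$ for which $(w,p)$ satisfies the three conditions of the proposition. Then $u=0$ on $A$. Take one piece $A'$ and its chart $\varphi$ from Lemma 14, and put
$$\tilde u(x,q)=u(\varphi(x,q),q),\qquad R=\{(x,p):(\varphi(x,q(p)),q(p))\in A'\}.$$
It suffices to prove that the projection of $R$ to $p$-space is $\mathcal H^{k-1+\kappa/s}$-null.

Let $(x_0,p_0)\in R$ and $q_0=q(p_0)$. Since $\tilde u(x,q_0)=o(|x-x_0|^s)$, we have $F_w\varphi_x=0$ at this point. Hence $d\le\kappa$. The matrix
$$\Theta=\tilde u_q(x_0,q_0)\begin{pmatrix}\mathrm{Id}\\B(p_0)\end{pmatrix}=F_w\varphi_q\begin{pmatrix}\mathrm{Id}\\B(p_0)\end{pmatrix}+F_p-B(p_0)$$
is nonzero, by the third condition. As $(x,p)\to(x_0,p_0)$ in $R$, the fact that $\tilde u$ is $C^1$ gives
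$$0=\tilde u(x,q(p))=\tilde u(x,q_0)+\Theta(p-p_0)+o(|p-p_0|).$$

From a fixed countable dense set of unit vectors, choose $e$ within $1/4$ of a normalized nonzero row of $\Theta$. Let $\pi$ be the orthogonal projection onto $e^\perp$. Then
$$|e^T(p-p_0)|\le\tfrac12|p-p_0|+o(|x-x_0|^s)$$
near $(x_0,p_0)$. So, for each $\varepsilon>0$ and all $(x,p)\in R$ close enough to $(x_0,p_0)$,

$$|p-p_0|\le2|\pi(p-p_0)|+\varepsilon|x-x_0|^s.\tag{8}$$

Split $R$ into countably many bounded sets $R'$, on each of which $e$ is fixed and (8) holds with $\varepsilon=1$ for all pairs of points. Fix $R'$ and $\varepsilon\in(0,1)$. Let $R'_i$ be the set of $(x_0,p_0)\in R'$ such that (8) holds for all $(x,p)\in R'$ with $|x-x_0|+|\pi(p-p_0)|\le1/i$. On $R'$, closeness of $(x,\pi p)$ implies closeness of $p$. Hence the sets $R_i'$ increase to $R'$.

For $\delta\le1/(2i)$, cover the bounded range of $(x,\pi p)$ by at most $C\delta^{-\kappa}(\varepsilon\delta^s)^{1-k}$ cells, of diameter $\delta$ in $x$ and $\varepsilon\delta^s$ in $\pi p$. The constant $C$ is independent of $\varepsilon$, $i$ and $\delta$. By (8), the part of $R'_i$ over one cell has a $p$-projection of diameter at most $3\varepsilon\delta^s$.

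Letting $\delta\to0$, we see that the projection of $R'_i$ has $\mathcal H^{k-1+\kappa/s}$-measure at most $C'\varepsilon^{\kappa/s}$. Hausdorff measure is a regular outer measure, so it is continuous along increasing unions of arbitrary sets. The same bound therefore holds for $R'$. Now let $\varepsilon\to0$. ■

**Proof of Proposition 4**

We use three standard facts; see [3, 20, 22]. A *semialgebraic family* is a family whose total graph, including its parameters, is semialgebraic.

(a) Let $P$ be a polynomial of degree at most $r$ on a cube of diameter at most $1$ in $\mathbb R^N$. Its values at the points where $|\nabla P|\le\epsilon$ form a union of at most $C(N,r)$ closed intervals, each of length at most $C(N,r)\epsilon$.

(b) Given a semialgebraic family of functions $u$ on cubes in $\mathbb R^k$, an integer $j$ and a finite set $\mathcal E$ of unit vectors, there is $D$ with the following property. For each $u$ there is a nonzero polynomial of degree at most $D$ outside whose zero set $u$ is $C^{j+1}$ and the signs of $u$ and of $\partial_e^{j+1}u$, $e\in\mathcal E$, are locally constant. Zero counts as a sign.

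(c) Within a fixed cube, the zero set of a nonzero polynomial of degree at most $D$ on $\mathbb R^k$ is covered by $C\eta^{1-k}$ balls of radius $\eta$, for $0<\eta\le1$.

Fact (a) is Yomdin's quantitative Sard theorem for polynomials. Fact (b) follows from cell decomposition and quantifier elimination: the points where the conclusion fails form a semialgebraic family of sets with empty interior. Fact (c) is the usual entropy bound for algebraic sets.

Fix a closed cube $Q\subset U$, an integer $M\ge1$ and $\varepsilon>0$. We show that, outside an $\mathcal H^{k-1+\varepsilon}$-null subset of $Q$, $v$ agrees with a polynomial of degree at most $M$ up to $O(|p'-p|^{M+1/2})$. This suffices, because the set where such an expansion fails does not depend on $\varepsilon$, and only countably many $M$ and $Q$ are needed.

Let $N$ be the largest dimension of $w$ over all index sets $I$. Choose an integer $a$ with $a\varepsilon>k+2N$, and put
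$$j=2M+1,\qquad r=N+aj.$$
Choose a finite set $\mathcal E$ of unit vectors on which no nonzero homogeneous polynomial of degree $j$ vanishes identically. For large $i$ put $\delta=2^{-i}$ and $\eta=\delta^a$. Constants below do not depend on $i$.

*Step 1: semialgebraic sheets.* For each $I$, the chosen pairs $w(p)$, $p\in Q$, with active set $I$ lie in a fixed cube. Divide these cubes, and $Q$, into congruent subcubes of diameter comparable to $\delta$.

For a $w$-subcube $K'$ and a $p$-subcube $Q'$, let $P$ be the Taylor polynomial of degree $r$ of $L^I$ at the center of $K'\times Q'$. On this product,
$$|L^I-P|+|L^I_w-P_w|\le C_0\delta^r.$$
For $p\in Q'$, apply (a) to $P(\cdot,p)$ on $K'$ with $\epsilon=C_0\delta^r$. List the left endpoints of the components of the resulting set in increasing order, and pad the list with zeros to a fixed length.

This defines functions on $Q'$, which we call *sheets*. They are uniformly bounded and belong to a semialgebraic family independent of $i$. As $I$ and $K'$ vary, there are at most $C\delta^{-N}$ sheets over $Q'$. By construction there is $\tau=C\delta^r$ such that, for every $p\in Q'$, some sheet $u$ satisfies

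$$|v(p)-u(p)|\le\tau.\tag{9}$$

*Step 2: the exceptional set.* Apply (b) to all sheets $u$, and to the functions $|u-u'|-2\tau$ for all pairs of sheets over the same $Q'$. Let $\Sigma_i$ be the union of the resulting zero sets within $Q$ and of the boundaries of all the $Q'$.

The set $\Sigma_i$ lies in at most $C\delta^{-k-2N}$ zero sets of bounded degree. By (c), its $\eta$-neighborhood is covered by $C\delta^{-k-2N}\eta^{1-k}$ balls of radius $2\eta$. Since
$$\sum_i\delta^{-k-2N}\eta^{1-k}\eta^{k-1+\varepsilon}=\sum_i2^{-i(a\varepsilon-k-2N)}<\infty,$$
the points that lie in infinitely many of these neighborhoods form an $\mathcal H^{k-1+\varepsilon}$-null set.

Fix $p\in Q$ outside this set. For all large $i$, the open ball $\mathcal B$ of radius $\eta$ about $p$ misses $\Sigma_i$, and so lies in one $Q'$.

*Step 3: $v$ stays near one sheet.* On $\mathcal B$ the sheets are continuous. Any two of them satisfy either $|u-u'|\le2\tau$ throughout $\mathcal B$ or $|u-u'|>2\tau$ throughout $\mathcal B$. Join two sheets in the first case, and call the connected components of this graph *clusters*.

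For each cluster, consider the points of $\mathcal B$ at which (9) holds for some sheet of the cluster. These finitely many sets cover $\mathcal B$ and are pairwise disjoint. They are relatively closed because $v$ is continuous. Since $\mathcal B$ is connected, one of them equals $\mathcal B$. Any sheet $u$ of that cluster satisfies

$$|v-u|\le C\delta^{-N}\tau\le C\eta^j\quad\text{on }\mathcal B.\tag{10}$$

*Step 4: polynomial approximation.* Let $|p'-p|<\eta/2$ and $e\in\mathcal E$. Since $\partial_e^{j+1}u$ has constant sign on $\mathcal B$, the function $t\mapsto\partial_e^ju(p'+te)$ is monotone for $|t|<\eta/2$. On one of the two halves of this interval, its absolute value is at least $|\partial^j_eu(p')|$.

Take a $j$th difference of $u$ on that half, with step $\eta/(4j)$. The mean value theorem for differences gives
$$|\partial_e^ju(p')|\le(8j/\eta)^j\sup|u|.$$
By the choice of $\mathcal E$, all derivatives of $u$ of order $j$ are $O(\eta^{-j})$ on the ball of radius $\eta/2$.

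Put $\varrho_i=\eta^2=4^{-ai}$, and let $T_i$ be the Taylor polynomial of $u$ at $p$ of degree $j-1$. Taylor's theorem and (10) give

$$|v(p')-T_i(p')|\le C\eta^j=C\varrho_i^{M+1/2}\quad\text{for }|p'-p|\le\varrho_i.\tag{11}$$

*Step 5: passage to the limit.* Write $T_i(p')=\sum_\beta t_{i,\beta}(p'-p)^\beta$. Comparing (11) for $i$ and $i+1$ gives
$$|t_{i,\beta}-t_{i+1,\beta}|\le C\varrho_i^{M+1/2-|\beta|}.$$
We sum these geometric series, now allowing constants to depend on $p$. For $|\beta|\le M$, the coefficients converge to limits $t_\beta$, with error $O(\varrho_i^{M+1/2-|\beta|})$. For $|\beta|>M$, they are themselves $O(\varrho_i^{M+1/2-|\beta|})$.

Hence (11) remains true, with a larger constant, when $T_i$ is replaced by the fixed polynomial $\sum_{|\beta|\le M}t_\beta(p'-p)^\beta$. Since $\varrho_i/\varrho_{i+1}$ is constant, the remainder is $O(|p'-p|^{M+1/2})$. ■
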